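# Pricing of Polygonal Transportation Networks under the Euclidean Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A company charges a price $R\in[0,1]$ per unit of distance traveled inside a subset of the plane, and each of $n$ customers follows a cheapest route. Cardinal, Labbé, Langerman and Palop showed how to maximize the profit under the Euclidean distance when the network is a straight line. We solve the problem, to any prescribed precision, for every polygonal network. For a network with $k$ vertices and an input with $\tau$-bit integer coordinates, a price whose profit is within $2^{-b}$ of the optimum is found deterministically in $n(k+\tau+b+\log n)^{O(\log k)}$ time. The algorithm rests on a continuous analogue of Gusfield's bound for parametric shortest paths: up to an error $2^{-b}$, the cost of a customer is a piecewise polynomial function of $R$ of size $(k+\tau+b)^{O(\log k)}$. For the size of such a description, an exponent of order $\log k$ is necessary.

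## 1 Introduction

Consider an operator who serves some districts and roads of a city and charges by the kilometer. When the rate goes up, travelers board later, get off earlier, or switch to a different route. Which rate brings in the most money?

Cardinal, Labbé, Langerman and Palop [5] formulated this question as a geometric Stackelberg game, called *proportional pricing*. The network is a set $\mathcal N$ in the plane, and customer $i$ travels from $s_i$ to $t_i$. A route costs its length outside $\mathcal N$ plus $R$ times its length inside $\mathcal N$, and the second term goes to the company. We write $J_i(R)$ for the minimum cost of customer $i$, and $B(R)$ for the total profit.

For the Euclidean distance, the problem is solved in [5] when $\mathcal N$ is a line. The authors point out that other shapes lead to polynomials of high degree, and for this reason they turn to the Manhattan distance.

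The source of the difficulty is refraction. For fixed $R$, each customer solves an instance of the weighted region problem. Its solutions cannot in general be expressed by radicals [11], even with only two weights [2]. It is therefore natural to ask for $b$ bits of the answer. For fixed weights, Mitchell and Papadimitriou [16] compute them in time polynomial in $b$ and the input size.

For pricing, the methods we know of are exponential in $k$ or in $b$. One can apply real algebraic geometry to all sequences of edges, or try a geometric sequence of prices, as Briest et al. [4] do on graphs. Binary search does not apply, since the profit is not unimodal.

On graphs, Castelli et al. [9] gave a pseudo-polynomial algorithm for proportional tolls and related the problem to parametric shortest paths. Gusfield [15] proved that with affine edge costs, the distance between two vertices of an $N$-vertex graph has $N^{O(\log N)}$ breakpoints. Carstensen [6] showed that this is tight. Gajjar and Radhakrishnan [14] extended the lower bound to planar graphs, and the upper bound to edge costs of bounded degree. These results do not cover refraction. The points where a route bends vary continuously, and each refraction introduces another nested radical.

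We show that a quasi-polynomial bound holds nevertheless. For any union $\mathcal N$ of polygons and segments, possibly disconnected and with holes, we find a price with profit within $2^{-b}$ of the optimum in

$$n\,(k+\tau+b+\log n)^{O(\log k)}$$

bit operations. As in Gusfield's argument, we repeatedly double the number of links allowed in a path. The work lies in showing that each doubling cuts an interval of prices into only polynomially many parts, while the data kept for each part stays of polynomial size.

Section 2 introduces a more general model and some tools. Section 3 bounds the number of edge sequences followed by nearly optimal paths, and Section 4 follows a refracted path as the price varies. Section 5 combines the two to compute the cost function. Section 6 solves the pricing problem, also for tariffs that add a fixed fare to the proportional one. Section 7 shows that the cost function may require a description of size $k^{\Omega(\log k)}$.

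## 2 Fare Zones

Until Section 6 we consider a single customer, and we allow every zone to have its own rate.

Let $\mathcal T$ be a triangulation of a convex polygon, with $k$ vertices whose coordinates are integers of absolute value at most $2^\tau$. Its diameter is at most $\Delta=2^{\tau+2}$, and each angle of a triangle has sine at least $\Delta^{-2}$. A *cell* is a closed edge or triangle. Each cell $c$ has an affine weight $w_c(R)$, where $w_c(0)$ and $w_c(1)$ are integers in $[0,2^\tau]$, not both zero. On $[0,1]$, an edge weighs no more than the triangles containing it.

A *path* is a sequence of points on edges, in which consecutive points lie in a common cell and form a *link*. A link costs its length times the weight of the cheapest cell containing it. Let $J(R)$ be the infimum of the costs of paths between two given vertices $s$ and $t$. We assume that an integer $m\ge2$ is given such that

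> **(H)** for every $R\in(0,1)$, the infimum is attained by a path with at most $m$ links.

Under (H), the function $J$ is $m\Delta2^\tau$-Lipschitz. For arbitrary weights, the bound of [16] on the number of links gives $m=k^{O(1)}$. For the pricing problem we prove $m=O(k^2)$ directly in Lemma 10.

Put $L=k+m+\tau+b$ and $q=\lceil\log_2m\rceil$. A quantity is *polynomial* if it is $L^{O(1)}$, with an absolute constant in the exponent. A positive number is *moderate* if its logarithm is polynomial in absolute value.

The algorithm subdivides $[0,1]$ in $3q+2$ rounds. In each round it may discard a fraction
$$\varepsilon_0=\frac{2^{-b-\tau-1}}{(3q+2)m\Delta}$$
of every interval. Hence $J$ varies by at most $2^{-b-1}$ across any of the resulting gaps.

**Lemma 1** *Let $I$ be a dyadic interval, let $D\ge1$ be polynomial, and let $Z$ be the set of complex roots of polynomially many nonzero rational polynomials of polynomial degree. We can find, in time polynomial in $L$ and the size of the data, dyadic intervals $K\subset I$ with disjoint interiors that cover all but a fraction $\varepsilon_0$ of $I$ and satisfy*
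$$|K|\le|I|/1000,\qquad \operatorname{dist}(K,Z)\ge D|K|.$$
*Their number is polynomial and the ratios $|K|/|I|$ are moderate, with bounds independent of $I$ and of the coefficients.*

**Proof.** Start from $1024$ equal parts. Using approximate roots, bisect $K$ if $\operatorname{dist}(K,Z)<D|K|$, keep it if $\operatorname{dist}(K,Z)>2D|K|$, and do either in between. In each generation $O(D|Z|)$ intervals are bisected. After $\log_2(D(|Z|+1)/\varepsilon_0)+O(1)$ generations, discard those that remain. □

We call this operation *refining $I$ away from $Z$*. Such subdivisions are the one-dimensional case of the analytic parametrizations of Yomdin [18] and of Binyamini and Novikov [3]. Each round adds polynomially many bits to the endpoints, so they remain of polynomial size throughout.

A *small formula* is a first-order formula over the reals with $O(1)$ variables, whose length, degrees and coefficient sizes are polynomial. Cylindrical algebraic decomposition eliminates its quantifiers and decomposes the set it defines in polynomial time [1, Chapter 11].

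**Lemma 2** *Let $\theta$ be moderate.*

*(a) Let $f$ be holomorphic on a polydisc of dimension $O(1)$, whose center and radii are rational of polynomial size. Suppose that $|f|$ has a moderate upper bound, and that at real points $f$ is real and computable to $p$ bits in $(L+p)^{O(1)}$ time. Then we can compute in polynomial time a rational polynomial within $\theta$ of $f$ on the concentric polydisc with $3/4$ of the radii. Its degree depends only on $\theta$ and the bound on $|f|$.*

*(b) Let $f:I\to\mathbb R$ have a graph defined by a small formula. After one refinement of $I$, we can compute in polynomial time a rational polynomial within $\theta$ of $f$ on each part.*

**Proof.** (a) If $|f|\le M$, Cauchy's estimates show that a Taylor polynomial of degree $O(\log(2+M/\theta))$ suffices. By the same estimates, finite differences at the center, with a small moderate step, give its coefficients to the required precision.

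(b) Decomposing the graph gives a squarefree integer polynomial $F(R,v)$ and polynomially many algebraic points, between which $f$ is a continuous root of $F(R,\cdot)$. Refine, with $D=2$, away from these points and from the roots of the discriminant and the leading coefficient of $F$ in $v$.

On each part $K$, the function $f$ extends holomorphically to the disc of radius $|K|$ about the midpoint. The leading coefficient has a moderate lower bound on this disc, so $|f|$ has a moderate upper bound. Apply (a). □

The first round of the algorithm refines $[0,1]$, with $D=1000$, away from $0$, $1$ and the zeros of the weights. Every interval $I$ considered from now on lies in one of the resulting parts. Thus the weights are moderate on $I$, and

$$|w_c(R)/w_c(R')-1|\le1/100\quad\text{for all complex }R,R'\text{ within distance }|I|\text{ of }I.\tag{1}$$

## 3 Corridors

In this section the price is fixed.

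A *gate* is an edge together with a direction for crossing it. A *corridor* with $h\ge1$ links is a sequence of gates $e_0,\dots,e_h$ such that $e_{i-1}$ enters a triangle $T_i$ and $e_i$ leaves $T_i$ through another side.

A *ray* in this corridor is a path $x_0,\dots,x_h$, with $x_i$ in the relative interior of $e_i$, that obeys Snell's law. This means that for $0<i<h$, the derivative of the cost with respect to moving $x_i$ along $e_i$ is zero. A ray is *optimal* if it is a minimum cost path between its ends.

**Lemma 3** *For each $R\in(0,1)$ there is a minimum cost path from $s$ to $t$, with at most $m$ links, having the following property. Any subpath that contains no vertex of $\mathcal T$ consists of one part, or of two parts joined by a link, where each part is an optimal ray or a single point.*

**Proof.** Among the minimum cost paths with the fewest links, take one with the most points at vertices. Call a link *gliding* if it is contained in an edge.

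At a point that is not a vertex, two gliding links cannot meet, since they could be merged. For the same reason, two nongliding links that meet there lie in different triangles. By optimality they obey Snell's law. It remains to show that the subpath has at most one gliding link.

Otherwise, consider two successive gliding links, and slide the points between them along their edges so that the intermediate links keep their directions. This is a linear one-parameter motion, possible in both directions. The cost is affine in the parameter, hence constant by optimality. Continue until a link vanishes or a point reaches a vertex. Either event contradicts the choice of the path. □

Put $\delta=2^{-b-\tau-4}/m$. A point is *$\delta$-clear* if it lies on an edge at distance at least $\delta$ from both endpoints. A ray is $\delta$-clear if all its points are.

On a convex polyhedron, shortest paths follow only polynomially many edge sequences [17]. We need such a bound for weighted regions, and it must also hold for rays that are only known to be nearly optimal. We count with Cassaigne's bispecial words [7], which were applied to billiards in [8].

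**Lemma 4** *We can compute a moderate $\eta\le2^{-b-3}/m$, independent of $R$, with the following property. Let $\mathcal F$ be a set of $\delta$-clear rays at price $R$, each with at most $m$ links. Call a detour a path formed by one or two links, then a subpath (possibly a single point) of a ray of $\mathcal F$, then one link. Suppose that replacing a subpath of a ray of $\mathcal F$ by a detour never saves more than $4\eta$. Then the rays of $\mathcal F$ lie in $O(k^2m^3)$ corridors.*

**Proof.** We begin with two estimates. Let $x$ lie on a side $e$ of a triangle $T$, and let $v$ be a $\delta$-clear point on another side. Denote by $S(x,v)$ the derivative of $w_T|x-v|$ as $x$ moves along $e$, in a fixed orientation of $e$. Snell's law reads $S(x_i,x_{i-1})+S(x_i,x_{i+1})=0$.

There is a moderate $\Lambda\ge\Delta^2/\delta$ such that, for $x,x'\in e$ and $\delta$-clear points $v,v'$ on the other two sides of $T$,

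$$|S(x,v)-S(x',v')|\le\Lambda\,(|x-x'|+|v-v'|),\tag{2}$$
$$|S(x,v)-S(x,v')|\ge|v-v'|/\Lambda\qquad\text{if }x\text{ is }\delta\text{-clear}.\tag{3}$$

Indeed, a $\delta$-clear point is at distance at least $\delta/\Delta^2$ from the lines supporting the other two sides, which gives (2). For (3), move a point from $v$ to $v'$ at unit speed along the two sides other than $e$. Its direction from $x$ turns monotonically, at rate at least $\delta/\Delta^4$, and makes with $e$ an angle of sine at least $\delta/\Delta^3$. Up to sign, $S$ is $w_T$ times the cosine of this angle.

Set $\mu=(3\Lambda^2)^{-m}$ and $\eta=\mu^2/(40\Lambda^3)$.

Fix $M\le m$, and regard the corridors of the $M$-link rays of $\mathcal F$ as words over the at most $6k$ gates. Let $W_l$ be the set of their factors with $l$ gates, and let $p_l=|W_l|$. A gate has at most two predecessors and two successors. Call $U\in W_l$ *full* if it has four two-sided extensions in $W_{l+2}$.

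For $l<M$, every $U\in W_l$ extends on at least one side. If it has $l_U$ extensions on the left and $r_U$ on the right, then it has at most $l_U+r_U-1$ two-sided extensions, or one more if it is full. Summing over $U$ gives
$$p_{l+2}-2p_{l+1}+p_l\le\#\{\text{full words in }W_l\}.$$
We show that a full word is determined by its length and its first and last gates. The right side is then $O(k^2)$. Since $p_1,p_2=O(k)$, we get $p_{M+1}=O(k^2M^2)$, and the lemma follows by summing over $M$.

*Two full words force two crossings.* Suppose that $U=e_1\cdots e_{h-1}$ and $V=e'_1\cdots e'_{h-1}$ are distinct full words with the same first and last gates. Let $a$ be the last index of their common prefix, and $a'$ the first index of their common suffix. Then $a'\ge a+3$, because two triangles cannot share two edges.

Say that after $e_a$, the word $U$ takes the left exit and $V$ the right exit. Extend $U$ backward by the entrance to the right of $e_1$, and $V$ by the entrance to its left. Extend the other ends by the same rule, with the direction of travel reversed. Since the words are full, the extended words are the corridors of subrays $\alpha_0,\dots,\alpha_h$ and $\beta_0,\dots,\beta_h$ of rays of $\mathcal F$.

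The two rays exchange sides along the common prefix, so their $i$th links lie in the same triangle and intersect for some $i\le a+1$. The same holds for their $j$th links for some $j\ge a'$. In particular $j\ge i+2$. Let
$$\alpha'=(\alpha_0,\dots,\alpha_{i-1},\beta_i,\dots,\beta_{j-1},\alpha_j,\dots,\alpha_h),$$
and define $\beta'$ symmetrically. By the triangle inequality at the two intersection points, $\alpha'$ and $\beta'$ together cost no more than $\alpha$ and $\beta$.

*The exchange yields a definite saving.* Put $g_l=|\alpha_l-\beta_l|$. Since $\alpha_0$ and $\beta_0$ are on different sides of a triangle, $g_0\ge1/\Lambda$. For $1\le l<i$, the points $\alpha_l$ and $\beta_l$ lie on the same gate. Snell's law at both points, with (2) and (3), gives $g_{l-1}\le\Lambda^2(2g_l+g_{l+1})$. Hence either $g_{i-1}\ge\mu$, or $i\ge2$ and $g_i\ge\mu$.

In the first case, the derivative of the cost of $\alpha'$ with respect to its point $\beta_i$ is
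$$S(\beta_i,\alpha_{i-1})-S(\beta_i,\beta_{i-1}).$$
In the second case, the derivative with respect to its point $\alpha_{i-1}$ is
$$S(\alpha_{i-1},\beta_i)-S(\alpha_{i-1},\alpha_i).$$
By (3), the derivative has absolute value at least $\mu/\Lambda$. By (2), it is $2\Lambda$-Lipschitz as the point moves. Moving the point by $\mu/(2\Lambda^2)<\delta$ therefore saves at least $\mu^2/(4\Lambda^3)=10\eta$.

Consequently, either the modified $\alpha'$ is cheaper than $\alpha$ by at least $5\eta$, or $\beta'$ is cheaper than $\beta$ by at least $5\eta$. Both changes replace a subpath by a detour, a contradiction. □

## 4 Prisms

We now fix a corridor with $h\le m$ links and let the price vary. We will describe its rays by holomorphic functions, which Lemma 2 approximates regardless of their algebraic degree.

The $i$th link of a ray cuts off from $T_i$ a triangle with apex $v_i=e_{i-1}\cap e_i$. Let $\gamma_i,\varphi_i,\psi_i$ be its angles at $v_i,x_{i-1},x_i$. We encode the direction of the link by $y_i=\ln(\varphi_i/\psi_i)$, so that
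$$\varphi_i=\frac{\pi-\gamma_i}{1+\exp(-y_i)},\qquad\psi_i=\frac{\pi-\gamma_i}{1+\exp(y_i)}.$$
All norms below are maximum norms. A $\delta$-clear ray has $\varphi_i,\psi_i\ge\delta/\Delta^3$, and hence
$$\|y\|\le Y_0:=\lceil\ln(\pi\Delta^3/\delta)\rceil.$$

Write $w_i$ for the weight of $T_i$. Snell's law becomes

$$w_i(R)\,Q_i(y_i)=w_{i+1}(R)\,P_{i+1}(y_{i+1})\qquad(1\le i<h).\tag{4}$$

Here $P_i=\pm\cos\varphi_i$ and $Q_i=\pm\cos\psi_i$ are the components of the direction of the link along $e_{i-1}$ and $e_i$, oriented from left to right.

We call a solution $y$ of (4) an *orbit* at $R$, and we allow $y$ and $R$ to be complex. The functions $P_i,Q_i$ are strictly monotone on $\mathbb R$. Thus a real orbit at a real price is determined by any one of its coordinates.

These coordinates keep the distortion bounded. The functions $\varphi_i,\psi_i$ map the strip $|\operatorname{Im}y|<\pi/2$ injectively into the disc with diameter $(0,\pi)$, on which the cosine is injective. So $P_i$ and $Q_i$ are univalent on the strip. Bieberbach's inequality [12] states that $|f''/f'|\le4$ at the center of a unit disc on which $f$ is univalent. Hence

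$$|P_i''/P_i'|\le4,\quad|Q_i''/Q_i'|\le4\qquad\text{for }|\operatorname{Im}y|\le1/2.\tag{5}$$

Put $\kappa=1/(4000m)$ and $\nu=\kappa/100$. From (1) and (5) we obtain the following.

> **(D)** Let $y^0$ be real and $R_0\in I$. Let $\|y-y^0\|\le20\kappa$ and $\operatorname{dist}(R,I)\le|I|$. Consider a product of at most $2m$ factors $P_i'(y_i)^{\pm1}$ or $Q_i'(y_i)^{\pm1}$ and at most three factors $w_i(R)^{\pm1}$. The ratio of its values at $(y,R)$ and $(y^0,R_0)$ is within $1/10$ of $1$.

Indeed, the logarithm of the ratio has modulus at most $2m\cdot80\kappa+0.031=0.071$. In particular, (D) applies to the ratios $\lambda_i/\lambda_j$, where
$$\lambda_i(y,R)=\frac1{w_i(R)}\prod_{l<i}\frac{Q_l'(y_l)}{P_{l+1}'(y_{l+1})}.$$

**Lemma 5** *Let $y^0$ be a real orbit at $R_0\in I$, and let $j$ be an index with $|\lambda_i/\lambda_j|\le2$ at $(y^0,R_0)$ for all $i$. Let $y^1$ be an orbit at $R$, where $\|y^1-y^0\|\le\kappa$ and $\operatorname{dist}(R,I)\le|I|$. Then $y^1$ belongs to a holomorphic family $y(z)$, $|z-y_j^1|<6\kappa$, of orbits at $R$ with*
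$$y_j(z)=z,\qquad dy_i/dz=\lambda_i/\lambda_j,\qquad\|dy/dz\|\le3,\qquad\|y(z)-y^0\|\le20\kappa.$$
*The family depends holomorphically on $(y^1,R)$, and is real for real data.*

**Proof.** By (D), the right side of the system $dy_i/dz=\lambda_i/\lambda_j$ is bounded by $3$ within distance $19\kappa$ of $y^1$. The existence theorem for holomorphic differential equations gives a solution through $y^1$ on a disc of radius $19\kappa/3$, with the stated dependence on the data. Along this solution, the two sides of (4) have equal derivatives. □

We say that a corridor is *$Y$-tame on $I$* if every real orbit $y^0$ with $\|y^0\|\le Y$, at any $R_0\in I$, can be continued as follows. There is a holomorphic family $y(R)$ of orbits at $R$, defined for $|R-R_0|<|I|$ and real for real $R$, with
$$y(R_0)=y^0,\qquad\|y(R)-y^0\|\le\kappa.$$
Tameness passes to subintervals and to smaller $Y$. A corridor with one link is always tame, since (4) is then empty. Below, $Y$ is polynomial and $R_I$ denotes the midpoint of $I$.

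A *chart* is a holomorphic family $\Phi(z,R)$ of orbits at $R$, defined for $|z-z_0|<5\kappa$ and $|R-R_I|<|I|$, where $z_0$ is rational. We require it to be real at real points and to satisfy, for some index $j$,
$$\Phi_j=z,\quad\partial_z\Phi_i=\lambda_i/\lambda_j,\quad\|\partial_z\Phi\|\le3,\quad\|\Phi(z_0,R_I)\|\le Y,\quad\|\Phi-\Phi(z_0,R_I)\|\le20\kappa.$$

A chart is specified by the pair $(j,z_0)$. We evaluate it at a real point by solving (4) forward and backward from $y_j=z$. Each step is an elementary function, whose derivatives have moderate bounds while the coordinates stay in $[-Y-2,Y+2]$. Hence $p$ bits are obtained in $(L+p)^{O(1)}$ time.

**Lemma 6** *If a corridor is $Y$-tame on $I$, we can compute in polynomial time polynomially many charts with the following property. Every real orbit of norm at most $Y-1$, at any $R\in I$, equals $\Phi(z,R)$ for one of these charts and some real $z$ with $|z-z_0|\le\nu$.*

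**Proof.** For each $j$ and each $z_0\in\nu\mathbb Z\cap[-Y,Y]$, try to compute the real orbit at $R_I$ with $y_j=z_0$. Accept the pair if this orbit exists, has norm at most $Y-1/2$, and satisfies $|\lambda_i/\lambda_j|\le3/2$ for all $i$. Reject the pair if these conditions fail even with the bounds $Y$ and $2$. In between, either answer is allowed, so polynomial precision suffices.

For an accepted pair, tameness continues the orbit to a family $y(R)$. Lemma 5, applied with $y^1=y(R)$, gives a chart.

Now let $y^0$ be a real orbit at $R_0\in I$ of norm at most $Y-1$. Choose $j$ maximizing $|\lambda_j(y^0,R_0)|$, and let $z_0$ be the grid point nearest to $y_j^0$. Tameness gives a real orbit at $R_I$ within $\kappa$ of $y^0$. Lemma 5 then gives one within $20\kappa$ of $y^0$ whose $j$th coordinate is $z_0$. By (D), the pair $(j,z_0)$ is accepted. Finally $\Phi(y_j^0,R_0)=y^0$, because both are real orbits with the same $j$th coordinate. □

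The next lemma concatenates two tame corridors. A change of price creates a mismatch in Snell's law at their common gate, and we let the more flexible side absorb it.

**Lemma 7** *Suppose we are given polynomially many corridors that are $Y$-tame on $I$. After one refinement of $I$, computable in polynomial time, every concatenation of two of them having at most $m$ links is $(Y-1)$-tame on every part.*

**Proof.** Take two of the corridors such that the first, with $h$ links, ends at the gate where the second starts. Take charts $\Phi(z,R)$ and $\Psi(u,R)$ for them from Lemma 6, with centers $z_0$ and $u_0$. The pair $(\Phi,\Psi)$ is an orbit of the concatenation exactly when $G=H$, where
$$G(z,R)=w_h(R)\,Q_h(\Phi_h(z,R)),\qquad H(u,R)=w_{h+1}(R)\,P_{h+1}(\Psi_1(u,R)).$$
Let $\omega_G=\partial_zG(z_0,R_I)$ and $\omega_H=\partial_uH(u_0,R_I)$. The number $\omega=\max(|\omega_G|,|\omega_H|)$ is moderate. By (D), throughout the charts,

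$$|\partial_zG/\omega_G-1|\le1/10,\qquad|\partial_uH/\omega_H-1|\le1/10.\tag{6}$$

By Lemma 2(a), compute a polynomial $\tilde g(R)$ within $\omega\nu$ of $G(z_0,R)-H(u_0,R)$ for $|R-R_I|\le\frac34|I|$. Do this for all pairs of corridors and charts, and let $d\ge1$ bound the degrees. Refine $I$, with $D=2d$, away from the roots of all the nonzero polynomials $\tilde g$. If $K$ is a part, $R_0\in K$ and $|R-R_0|<|K|$, then factoring $\tilde g$ gives

$$|\tilde g(R)|\le\Bigl(1+\frac1{2d}\Bigr)^d|\tilde g(R_0)|\le2|\tilde g(R_0)|.\tag{7}$$

This also holds if $\tilde g=0$.

Let $y^0$ be a real orbit of the concatenation at $R_0\in K$, of norm at most $Y-1$. By Lemma 6, $y^0=(\Phi(z_1,R_0),\Psi(u_1,R_0))$ for some pair of charts, with $|z_1-z_0|\le\nu$ and $|u_1-u_0|\le\nu$.

The mismatch $g(R)=G(z_1,R)-H(u_1,R)$ vanishes at $R_0$, and $|g-\tilde g|\le4\omega\nu$ by (6). With (7), this yields
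$$|g(R)|\le12\omega\nu\qquad\text{for }|R-R_0|<|K|.$$

By symmetry, assume that $\omega=|\omega_G|$. By (6), the map
$$z\longmapsto z-\bigl(G(z,R)-H(u_1,R)\bigr)/\omega_G$$
is a contraction with ratio $1/10$. It moves $z_1$ by at most $12\nu$, so it maps the disc $|z-z_1|\le14\nu$ into itself. Its fixed point $z(R)$ is holomorphic, is real for real $R$, and equals $z_1$ at $R_0$.

Thus $(\Phi(z(R),R),\Psi(u_1,R))$ is a family of orbits through $y^0$. Cauchy's estimate bounds $\|\partial_R\Phi\|$ and $\|\partial_R\Psi\|$ by $80\kappa/|I|$ for $|R-R_I|\le\frac34|I|$. So the family stays within $42\nu+80\kappa|K|/|I|\le\kappa$ of $y^0$. □

## 5 Fare Tables

We first turn charts into polynomial descriptions of paths. Let $\mathcal C$ be a set of polynomially many corridors, each with at most $m$ links and $(Y_0+1)$-tame on $I$. By the law of sines, a ray satisfies
$$|x_i-v_i|=|x_{i-1}-v_i|\,\frac{\sin\varphi_i}{\sin\psi_i},\qquad|x_i-x_{i-1}|=|x_{i-1}-v_i|\,\frac{\sin\gamma_i}{\sin\psi_i}.$$

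Fix a chart from Lemma 6, and let $\xi\in[0,1]$ be the position of $x_0$ on $e_0$. Read with signed distances, these formulas give the position of $x_i$ on the line of $e_i$, and the cost of $x_0,\dots,x_i$, as functions of $(\xi,z,R)$. The functions are affine in $\xi$ and holomorphic on the chart. They have moderate upper bounds, because $|\sin\psi_i|$ has a moderate lower bound there. Using Lemma 2(a), we approximate them by polynomials, with a moderate error $\theta\le\delta/2$ in distances and costs.

A *listed ray* at $R\in I$ is given by a chart and real parameters $\xi\in[0,1]$ and $|z-z_0|\le\nu$, such that each approximate point lies on its edge and is $\frac32\delta$-clear. The true points then form a $\delta$-clear ray. Conversely, by Lemma 6, every $2\delta$-clear ray in a corridor of $\mathcal C$ is listed.

A *chain* is a path made of at most six *elements*, with consecutive elements joined by a link. An element is either an arbitrary point on an edge or a subpath, possibly a single point, of a listed ray. The *nominal cost* of a chain is computed from the approximate points and costs of its listed rays.

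Approximate and true points lie in the same cells. So a sufficiently small moderate $\theta$ makes every nominal cost correct to within $\eta$. A chain is specified by one of polynomially many discrete choices and by $O(1)$ real parameters. Hence quantifying over chains and comparing their nominal costs can be done by small formulas.

**Lemma 8** *After $2q$ further rounds of refinement, each taking polynomial time per interval, we can associate with every interval $I$ a set of $O(k^2m^3)$ corridors with at most $m$ links, all $(Y_0+1)$-tame on $I$. This set contains the corridor of every optimal $2\delta$-clear ray with at most $m$ links, at every $R\in I$.*

**Proof.** For $r=0,\dots,q$, we construct such sets with $\min(2^r,m)$ as the bound on the number of links, and with tameness parameter $Y_0+1+q-r$. For $r=0$, take all corridors with one link.

To pass from $r$ to $r+1$, add to the current set all concatenations of two of its members that have at most $m$ links. After one refinement, Lemma 7 gives the required tameness. The enlarged set contains all the required corridors, because both halves of an optimal ray are optimal. It remains to reduce its size.

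Form the listed rays of the enlarged set. Call a listed ray *improvable* if some chain joining two of its points has a nominal cost more than $2\eta$ below that of the corresponding subpath. A corridor *survives* at $R$ if it contains a listed ray that is not improvable.

Since nominal costs are correct to within $\eta$, an optimal ray is never improvable. So all the required corridors survive. On the other hand, a detour is a chain, and a detour that saves more than $4\eta$ makes a ray improvable. By Lemma 4, only $O(k^2m^3)$ corridors survive at any given $R$.

For each corridor, the set of prices at which it survives is defined by a small formula. Eliminate the quantifiers, and refine away from the roots of the resulting nonzero polynomials. On each part the set of survivors is constant, and we keep this set. □

**Theorem 9** *For a weighted triangulation satisfying (H), we can compute in $(k+m+\tau+b)^{O(\log m)}$ time a piecewise polynomial function $\tilde J$ with $|J-\tilde J|\le2^{-b}$ on $[0,1]$. Its degrees are polynomial, and its breakpoints and coefficients are dyadic numbers of polynomial size.*

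**Proof.** Take an interval from Lemma 8, and form its listed rays. For vertices $u\ne v$, let $E_{uv}(R)$ be the minimum of $2^\tau\Delta$ and the infimum of the nominal costs of chains from $u$ to $v$. The straight segment costs at most $2^\tau\Delta$. Therefore $E_{uv}$ is at least the true minimum cost from $u$ to $v$, minus $\eta$.

The graph of $E_{uv}$ is defined by a small formula. After one common refinement, Lemma 2(b) gives polynomials $\tilde E_{uv}$ within $\eta$ of these functions. Put $\tilde E_{uu}=0$.

Now square the matrix $(\tilde E_{uv})$ $q$ times in the $(\min,+)$ semiring. Before each squaring, refine away from the roots of all nonzero differences between the sums to be compared. On each part, every entry is then again a polynomial, and the degree does not increase. Let $\tilde J$ be the final $(s,t)$ entry. It is the minimum of the sums of the $\tilde E_{uv}$ along sequences of at most $2^q\le2m$ steps from $s$ to $t$. Hence
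$$\tilde J\ge J-4m\eta\ge J-2^{-b-1}.$$

For the converse, cut the path of Lemma 3 at all its points that are not $2\delta$-clear. Join each such point to a vertex by a link of length less than $2\delta$, and add this link to the adjacent portions. We get at most $m$ portions, each running from vertex to vertex.

Each portion is a chain. Its elements are the two vertices, the two cutting points, and at most two parts that are single points or optimal $2\delta$-clear rays. These rays are listed, by Lemma 8. Therefore
$$\tilde J\le J+m(4\delta2^\tau+2\eta)\le J+2^{-b-1}.$$

On each discarded gap, let $\tilde J$ be constant, equal to its value at an adjacent retained endpoint. By the choice of $\varepsilon_0$, the error there is at most $2^{-b}$.

There were $3q+2$ rounds. Each takes polynomial time per interval and multiplies the number of intervals by $L^{O(1)}$. The exponent does not depend on the round, since the bounds on $\eta$, $\theta$, the tameness parameter and the number of corridors are the same for all rounds. The total time is $L^{O(\log m)}$. All approximations can be chosen with dyadic coefficients. □

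## 6 Euclidean Polygons

We return to the pricing problem. A *polygonal network* $\mathcal N$ is a union of edges and closed bounded faces of a plane straight-line graph with $k\ge2$ vertices. These vertices and the points $s_i,t_i$ have $\tau$-bit integer coordinates.

For each customer, triangulate a bounding box compatibly with $\mathcal N$, with $s_i$ and $t_i$ among the vertices. Give weight $R$ to the cells contained in $\mathcal N$, and weight $1$ to the others. The following is essentially Corollary 1 of [2].

**Lemma 10** *The minimum cost in this triangulation is $J_i(R)$, and (H) holds with $m=O(k^2)$.*

**Proof.** Consider any rectifiable route. Take the first network cell that it meets, and replace the portion between its first and last visits to this cell by a segment. This does not increase the cost, because the cell is convex and $R\le1$. Repeat on the rest of the route with the remaining cells, and straighten the portions outside $\mathcal N$.

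We obtain $O(k)$ segments. Even if we charge $1$ per unit on all the connecting segments, the total is at most the original cost. There are finitely many sequences of distinct cells, and for each of them this total attains its minimum by compactness. So there is an optimal route with $O(k)$ segments. Cut it at the edges and merge consecutive pieces that meet inside a triangle. This gives $O(k^2)$ links. □

Let $\mathrm{OPT}$ be the supremum of the profit over all $R\in[0,1]$ and all choices of minimum cost routes.

**Theorem 11** *When $\mathcal N$ is a polygonal network and the $L_2$ distance is used, we can find in $n(k+\tau+b+\log n)^{O(\log k)}$ time a rational price whose profit is at least $\mathrm{OPT}-2^{-b}$, however the customers break ties.*

**Proof.** We use a small discount, a standard device in algorithmic pricing (see for instance [10]). Let $J=\sum_iJ_i$ and $\varepsilon=2^{-b-1}/(n\Delta)$, and define
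$$\Gamma(R)=\frac{J(R)-J((1-\varepsilon)R)}{\varepsilon}.$$
Routes that are optimal at $R$ remain available at $(1-\varepsilon)R$, and conversely. For all choices of optimal routes, this gives

$$B(R)\le\Gamma(R),\qquad B((1-\varepsilon)R)\ge(1-\varepsilon)\,\Gamma(R).\tag{8}$$

Apply Theorem 9 to each customer, with error at most $\varepsilon2^{-b-4}/n$. We obtain a piecewise polynomial $\tilde\Gamma$ within $2^{-b-3}$ of $\Gamma$. Sort all breakpoints and sweep $[0,1]$, updating one summand at each breakpoint. By maximizing a univariate polynomial on each piece, find a rational $R$ with $\tilde\Gamma(R)\ge\sup\tilde\Gamma-2^{-b-2}$.

By the first inequality of (8), $\Gamma(R)\ge\mathrm{OPT}-2^{-b-1}$. Since $\mathrm{OPT}\le n\Delta$, the second inequality shows that the price $(1-\varepsilon)R$ earns at least $\mathrm{OPT}-2^{-b}$. □

The two fare models of [5] can also be combined. In a *two-part tariff*, a customer who uses the network pays $F\ge0$ once, plus $R\in[0,1]$ per unit of distance.

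**Corollary 12** *Under the assumptions of Theorem 11, we can find a two-part tariff whose profit is within $2^{-b}$ of the best two-part tariff in $n^{O(1)}(k+\tau+b+\log n)^{O(\log k)}$ time.*

**Proof.** We may assume $F\le\Delta$. The total cost of the customers is
$$J(F,R)=\sum_i\min\{|s_i-t_i|,\ F+J_i(R)\}.$$
Define $\Gamma(F,R)$ by discounting both $F$ and $R$. Then (8) holds as before.

Replace the $J_i$ by the functions of Theorem 9, and the distances by rational approximations. Between two consecutive breakpoints in $R$, the resulting $\tilde\Gamma$ is a polynomial on each cell of an arrangement of $O(n)$ polynomial graphs. It can therefore be maximized there, to the required precision, in time polynomial in $n$ and $L$. Since $\Gamma$ has a moderate Lipschitz constant, we can round the result to a rational point. We then apply the discount. □

## 7 Mountain Roads

Finally, we show that the exponent in Theorem 9 is optimal up to a constant factor, even with the two weights $1$ and $R$. This is a statement about describing the cost function. It is not a lower bound on the time needed to find an optimal price.

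We use the theorem of Gajjar and Radhakrishnan [14]. It provides planar acyclic digraphs with $N$ vertices and arc costs $a_e+b_ex$, with coefficients of $O(\log^3N)$ bits, whose distance $f(x)$ from $s$ to $t$ has $N^{\Omega(\log N)}$ breakpoints.

**Theorem 13** *For infinitely many $k$, there are a network of segments with $k$ vertices, one customer, and values $\tau,b=k^{O(1)}$ with the following property. If a function with $p$ polynomial pieces of degree at most $d$ is within $2^{-b}$ of $J$ on $[0,1]$, then $p(d+1)=k^{\Omega(\log k)}$.*

**Proof.** In this proof, "polynomial" and "moderate" refer to $N$. We may assume that the underlying graph is simple and connected. After rescaling, $|a_e|,|b_e|\le1$ and all breakpoints lie in $(0,1)$. There is a moderate $\mu$ such that the breakpoints are at least $4\mu$ away from each other and from $0$ and $1$, and the slope changes by at least $\mu$ at each of them.

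Number the vertices in topological order, and let $n_e\ge1$ be the increase of this number along the arc $e$. Draw the graph with straight edges on a polynomial grid [13]. Choose a polynomial $A$ larger than $4N$ and than twice the length of every edge. Insert in the middle of each edge a zigzag, with polynomially many segments and disjoint from the rest of the drawing, that brings the length of the edge to $An_e+b_e$. Call this drawing $G$.

For a small $\rho>0$, remove a gap of length $\rho(a_e-b_e+3n_e)$ from the middle of one segment of each edge. This defines $\mathcal N$. With rational coordinates of polynomial size, the edge lengths and the gaps can be realized with errors negligible compared with $\mu^2/N$ and $\rho\mu^2/N$, respectively.

At the price $R=\rho(1+x)$, with $x\in[0,1]$, traversing $e$ costs
$$\rho\,\bigl[a_e+b_ex+n_e(3+A(1+x))\bigr]+O(\rho^2N).$$
All directed paths from $s$ to $t$ have the same sum of the $n_e$. Any other simple path has a sum larger by at least $2$, and so is more expensive. Thus the best route along $G$ costs $\rho(f(x)+\ell(x))$ up to the errors above, where $\ell$ is affine.

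Leaving $G$ gains almost nothing. Any two points of $G$ are joined in $G$ by a path at most $C$ times longer than their distance, where $C$ is moderate and independent of $\rho$. An optimal route has length at most $\rho N^{O(1)}$ outside $\mathcal N$. Replace each portion outside $\mathcal N$ by a shortest path in $G$. The resulting walk covers a simple path $\Pi$ of the graph from $s$ to $t$. So the length of the original route inside $\mathcal N$ is at least that of $\Pi$, minus $C\rho N^{O(1)}$.

For small $\rho$, each gap of $\Pi$ is spanned by its own replacement path, which is contained in a single segment. The portion that this path replaces is therefore at least as long as the gap. Hence, for a sufficiently small moderate $\rho$,
$$\bigl|J(\rho(1+x))/\rho-f(x)-\ell(x)\bigr|\le\mu^2/20\qquad(0\le x\le1).$$

An approximation of $J$ within $\rho\mu^2/20$ thus gives an approximation $\tilde f$ of $f$ within $\mu^2/10$, with at most $p$ pieces of degree at most $\max(d,1)$. The function
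$$2\tilde f(x)-\tilde f(x-\mu)-\tilde f(x+\mu)-\mu^2/2$$
is positive at each breakpoint of $f$, and negative halfway between consecutive breakpoints. It changes sign only $O(p(d+1))$ times, so $p(d+1)=N^{\Omega(\log N)}$. Since $k=N^{O(1)}$, scaling to integer coordinates completes the proof. □
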